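# On the directions that regular functions can remove from a differential inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamalapurkar, Dixon, and Teel showed that a countable collection of locally Lipschitz, Clarke regular functions deletes directions from a differential inclusion without changing its solutions. This paper determines which directions can be deleted in this way. In $\mathbb R^n$, a set of directions can be deleted if and only if each of its members crosses one of countably many hypersurfaces that are graphs of differences of regular functions. One regular function then suffices. The proof identifies all reductions that occur and all nondifferentiability sets of regular functions, giving counterparts of theorems of Zajíček and Pavlica on convex functions. In one variable, differences of regular functions are characterized intrinsically. Two applications follow. The first is a necessary and sufficient condition for a given Lyapunov candidate to pass the reduced test. The second concerns planar, upper semicontinuous inclusions with compact convex values that are dissipative for a given norm. All of them can be reduced to differential equations, simultaneously for all inputs, if and only if the norm is strictly convex.

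## 1. Introduction

A Lyapunov test for a differential inclusion can fail because of velocities that no solution uses. The set-valued derivatives of Shevitz and Paden [2] and of Bacciotti and Ceragioli [3] discard some of these velocities by means of the Clarke gradient of the Lyapunov candidate. Kamalapurkar, Dixon, and Teel [1] observed that any countable collection $\mathcal U$ of regular functions can serve the same purpose, and they built stability theorems on the resulting reduced inclusion. Exact decrease tests are available for locally Lipschitz inclusions [4], so the reduction is mainly of interest for discontinuous ones.

In [1], the collection $\mathcal U$ is supplied by the user, and every example uses piecewise affine functions. The question studied here is what the method can do with the best possible choice: *which sets of directions can be removed by regular functions?*

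The closest earlier results concern points of nondifferentiability. Zajíček [5] proved that a set lies in the nondifferentiability set of a convex function exactly when it is covered by countably many graphs of differences of convex functions. Pavlica [6] identified these nondifferentiability sets themselves in $\mathbb R^n$, and Duda and Zajíček [7] treated semiconvex functions. Regular functions form a larger class. For them, the covering theorems for directionally differentiable functions of Nekvinda and Zajíček [8] and Luiro [9] give necessary conditions. Those conditions are not sufficient: Example 1 below contains everywhere differentiable Lipschitz curves across which a transversal direction cannot be removed. No characterization for regular functions appears to be available.

In this paper, the question is answered in every finite dimension.

- Theorem 1 characterizes the removable sets of directions by means of graphs of differences of regular functions.
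- Theorem 2 describes all reductions and all singular sets of regular functions.
- Theorem 3 characterizes differences of regular functions of one variable in terms of the derivative alone. This makes the answer explicit for planar autonomous inclusions and scalar time-varying ones.

The device of tilting a function, minimizing over some variables, and subtracting the minimal values comes from the convex theory [5] (see also [14]). Unlike convexity, regularity is lost under minimization. The argument here retains it on compact sets of sharp minima and restores it elsewhere by smoothing. Theorem 3 uses the transfinite oscillation of Kechris and Louveau [10] and Rosenthal [11], which replaces the bounded variation of the convex theory.

Section 2 fixes the notation, and Section 3 recalls the reduction and proves three lemmas. Section 4 contains the characterizations in $\mathbb R^n$, and Section 5 treats one variable. Section 6 gives the applications to Lyapunov tests and dissipative planar inclusions. Section 7 concludes.

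## 2. Notation

The set $\mathcal D\subseteq\mathbb R^n$ is open, $\|\cdot\|$ is the Euclidean norm, and $\overline{\mathrm B}(x,r)$ is a closed ball. The concatenation of two vectors is $[y;z]$, the standard basis vectors are $e_i$, and $a^+=\max\{a,0\}$.

For a locally Lipschitz function $U$, the one-sided directional derivative is $U'(x;q)$, and
$$U^o(x;q)=\limsup_{x'\to x,\ h\downarrow0}\frac{U(x'+hq)-U(x')}{h}.$$
This quantity is upper semicontinuous in $x$. As a function of $q$, it is the support function of the Clarke gradient $\partial U(x)$. The function $U$ is *regular at $x$* if $U'(x;\cdot)$ exists and equals $U^o(x;\cdot)$. A *regular function* is locally Lipschitz and regular at every point.

Two facts from [12, Sections 2.2 and 2.3] are used. A regular function is differentiable exactly where its Clarke gradient is a singleton. The maximum of two regular functions is regular, and where the two agree, its Clarke gradient is the convex hull of theirs.

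Finally, let
$$N_U(x)=\operatorname{span}\big(\partial U(x)-\partial U(x)\big),\qquad \Delta_U(x;q)=U^o(x;q)+U^o(x;-q).$$
Then $\Delta_U(x;q)\ge0$, with equality if and only if $q\perp N_U(x)$.

## 3. Reduced inclusions and regular functions

Consider the inclusion $\dot x\in F(x)$ with $F:\mathcal D\rightrightarrows\mathbb R^n$. Time-varying inclusions are covered by treating $t>0$ as a state with $\dot t=1$.

**Definition 1.** Let $\mathcal U$ be a countable collection of regular functions on $\mathcal D$, and let $N_{\mathcal U}(x)=\sum_{U\in\mathcal U}N_U(x)$. The *reduced map* of [1] is
$$\tilde F_{\mathcal U}(x)=F(x)\cap N_{\mathcal U}(x)^\perp .$$
The collection *removes* a set $B\subseteq\mathcal D\times\mathbb R^n$ if for every $(x,q)\in B$ some $U\in\mathcal U$ satisfies $\Delta_U(x;q)>0$. The set $B$ is *removable* if some such collection removes it. △

By [1], every solution satisfies $\dot x(t)\in\tilde F_{\mathcal U}(x(t))$ for almost all $t$. Removability is preserved by countable unions and by linear changes of coordinates.

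**Lemma 1.**

(a) Let $U=\sum_iU_i$ be a pointwise convergent series of regular functions whose Lipschitz constants are summable on each compact set. Then $U$ is regular and $\Delta_U=\sum_i\Delta_{U_i}$.

(b) For every countable collection $\mathcal U$ of regular functions, there is a regular $U$ with $N_U=N_{\mathcal U}$.

*Proof.* Near any point, the tails of the series have arbitrarily small Lipschitz constants. Hence $U'=\sum_iU_i'$ and $U^o\le\sum_iU_i^o=\sum_iU_i'$, which gives (a).

For (b), exhaust $\mathcal D$ by compact sets $K_i$, each in the interior of the next. Multiply the $i$th member of $\mathcal U$ by a positive constant so that its supremum norm and Lipschitz constant on $K_i$ are at most $2^{-i}$. Then apply (a). ∎

Minimization can destroy regularity, as $\min_{|z|\le1}yz=-|y|$ shows. It does not do so at a sharp minimum.

**Lemma 2.** Let $Y\subset\mathbb R^m$ and $Z\subset\mathbb R^k$ be closed balls. Let $f$ be Lipschitz on $Y\times Z$ and regular at an interior point $x=[y;z]$. Suppose that
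$$f(y,z')\ge f(y,z)+\|z'-z\|\qquad\forall z'\in Z.$$
Then $\phi(y')=\min_{z'\in Z}f(y',z')$ is Lipschitz on $Y$ and regular at $y$, and
$$\partial\phi(y)=\{p\mid[p;0]\in\partial f(x)\}.$$

*Proof.* A Lipschitz constant $L$ of $f$ is also one of $\phi$. If $z'$ minimizes $f(y',\cdot)$, then
$$\|z'-z\|\le f(y,z')-f(y,z)\le 2L\|y'-y\|.\tag{1}$$
Fix $v\in\mathbb R^m$. For any $w\in\mathbb R^k$, for $y'$ near $y$, and for small $h>0$,
$$\phi(y'+hv)-\phi(y')\le f(y'+hv,z'+hw)-f(y',z').$$
Together with (1), this gives $\phi^o(y;v)\le f^o(x;[v;w])$ for every $w$.

Next choose $h_i\downarrow0$ realizing the lower limit of $(\phi(y+hv)-\phi(y))/h$. Let $z+h_iw_i$ minimize $f(y+h_iv,\cdot)$. By (1), a subsequence of the $w_i$ converges to some $w$. The lower limit therefore equals $f'(x;[v;w])=f^o(x;[v;w])$. Consequently,
$$\phi'(y;v)=\phi^o(y;v)=\min_wf^o(x;[v;w]).$$
The last expression dominates $p^{\mathrm T}v$ for all $v$ exactly when $[p;0]\in\partial f(x)$. ∎

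The next lemma uses a standard smoothing by partitions of unity (cf. [13]).

**Lemma 3.** Let $\phi:\mathbb R^m\to\mathbb R$ be Lipschitz, and regular at every point of a nonempty closed set $C$. Then there is a Lipschitz regular function $\psi$ on $\mathbb R^m$ that is smooth outside $C$ and satisfies $\psi=\phi$ and $\partial\psi=\partial\phi$ on $C$.

*Proof.* Let $\delta=\min\{1,\operatorname{dist}(\cdot,C)\}$. Let $\{\chi_j\}_{j\ge1}$ be a locally finite smooth partition of unity on $\mathbb R^m\setminus C$ with compact supports. Let $\phi_j$ be a mollification of $\phi$ so fine that, on the support of $\chi_j$, the mollification radius is at most $\delta$ and
$$|\phi_j-\phi|\,(1+\|\nabla\chi_j\|)\le2^{-j}\delta^2 .$$
The functions $\psi_l=\phi+\sum_{j\le l}\chi_j(\phi_j-\phi)$ converge to a function $\psi$ that is smooth outside $C$ and satisfies $|\psi-\phi|\le\delta^2$. Almost everywhere,
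$$\Big\|\nabla\psi_l-\Big(1-\sum_{j\le l}\chi_j\Big)\nabla\phi-\sum_{j\le l}\chi_j\nabla\phi_j\Big\|\le\delta^2.\tag{2}$$
In particular, $\psi$ is Lipschitz.

Fix $y\in C$, a direction $v$, and $\epsilon>0$. On some ball about $y$, $\nabla\phi^{\mathrm T}v\le\phi^o(y;v)+\epsilon$ almost everywhere. Since $\delta(y')\le\|y'-y\|$, inequality (2) gives $\nabla\psi_l^{\mathrm T}v\le\phi^o(y;v)+2\epsilon$ almost everywhere on a smaller ball that does not depend on $l$. The difference quotients of $\psi_l$ in the direction $v$ obey the same bound there, and hence so do those of $\psi$. Thus
$$\psi^o(y;v)\le\phi^o(y;v)=\phi'(y;v)=\psi'(y;v)\le\psi^o(y;v).\qquad∎$$

## 4. Removable directions

**Definition 2.** A function on $\mathbb R^m$ is *DR* if it is the difference of two Lipschitz regular functions.

A *DR surface of codimension $k$* is a set that, in some orthonormal coordinates $[y;z]\in\mathbb R^{n-k}\times\mathbb R^k$, is the graph $z=g(y)$ of a map with DR components. For $k=n$ it is a point. For $k=1$ it is called a *DR hypersurface*.

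A vector $[v;w]$ *crosses* the DR hypersurface $z=g(y)$ at $[y;g(y)]$ if $g$ is differentiable at $y$ and $w\ne\nabla g(y)^{\mathrm T}v$. △

Every DR hypersurface is a set of kinks of a regular function. If $g=\phi_0-\phi_1$ with $\phi_0,\phi_1$ regular, then
$$U(y,z)=\max\{\phi_0(y),\ \phi_1(y)+z\}=\phi_0(y)+(z-g(y))^+\tag{3}$$
is regular. Since $\Delta_{\phi_0}\ge0$, at each point $x=[y;g(y)]$ it satisfies
$$\Delta_U(x;[v;w])\ge\big(w-g'(y;v)\big)^++\big(-w-g'(y;-v)\big)^+.\tag{4}$$
The following proposition shows that the kinks of an arbitrary regular function are assembled from these.

**Proposition 1.** Let $U$ be regular on $\mathcal D$. Write $x=[y;z]\in\mathbb R^{n-k}\times\mathbb R^k$ with $1\le k\le n$, let $\pi[y;z]=z$, and let
$$S=\{x\in\mathcal D\mid\pi N_U(x)=\mathbb R^k\}.$$
Then $S$ is a countable union of compact sets $E$ with the following property. There are Lipschitz regular functions $\phi_0,\dots,\phi_k$ on $\mathbb R^{n-k}$ such that, for all $x=[y;z]\in E$,
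$$z_i=\phi_0(y)-\phi_i(y),\qquad i=1,\dots,k,\tag{5}$$
and
$$N_U(x)=\operatorname{span}\big\{[p_i-p_0;e_i]\ \big|\ 1\le i\le k,\ p_i\in\partial\phi_i(y),\ p_0\in\partial\phi_0(y)\big\}.\tag{6}$$

*Proof.* Take a rational vector $s\in\mathbb R^k$, a rational $c>0$, and closed balls $Y,Z$ with rational centers and radii such that $Y\times Z\subset\mathcal D$. Let $Q$ be the product of the concentric balls of half the radii. Let $E$ be the compact set of points $[y;z]\in Q$ such that
$$U(y,z')-U(y,z)\ge s^{\mathrm T}(z'-z)+2c\|z'-z\|\qquad\forall z'\in Z.\tag{7}$$
There are countably many such sets. On $E$, (7) gives $\pi\partial U(x)\supseteq\overline{\mathrm B}(s,2c)$, so $E\subseteq S$.

Conversely, let $x\in S$. The convex set $\pi\partial U(x)$ has nonempty interior, so it contains some $\overline{\mathrm B}(s,3c)$ with rational data. Regularity gives
$$U'(x;[0;w])\ge s^{\mathrm T}w+3c\|w\|.$$
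Because $U$ is locally Lipschitz, its difference quotients at $x$ converge uniformly over unit directions. Hence (7) holds for suitable small balls with $x\in Q$. The sets $E$ therefore cover $S$.

Fix a nonempty $E$, and let $C$ be its projection onto $\mathbb R^{n-k}$. Set $s_0=s$ and $s_i=s+ce_i$, and define on $Y$
$$\phi_i(y)=\frac1c\min_{z'\in Z}\big(U(y,z')-s_i^{\mathrm T}z'\big),\qquad i=0,\dots,k.\tag{8}$$
For $x=[y;z]\in E$, inequality (7) shows that all $k+1$ minima are attained at $z$. Subtracting them gives (5). It also shows that Lemma 2 applies to each minimum. Thus $\phi_i$ is regular at $y$, and
$$\partial\phi_i(y)=\{p\mid[cp;s_i]\in\partial U(x)\}.\tag{9}$$
Extend $\phi_i$ to a Lipschitz function on $\mathbb R^{n-k}$ and apply Lemma 3 with the set $C$. This makes $\phi_i$ regular everywhere and preserves (5) and (9).

Let $M$ be the right side of (6). By (9), $M\subseteq N_U(x)$, and clearly $\pi M=\mathbb R^k$. It remains to show that $N_U(x)\cap\ker\pi\subseteq M$.

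A linear map sends the relative interior of a convex set onto the relative interior of its image [15, Thm. 6.6]. Since $s_0$ is interior to $\pi\partial U(x)$, some point $[cp_0;s_0]$ lies in the relative interior of $\partial U(x)$. By (9), $p_0+\xi\in\partial\phi_0(y)$ for every sufficiently small $[\xi;0]\in N_U(x)$. Hence $[\xi;0]$ is a difference of two generators of $M$. ∎

**Theorem 1.** For any set $B\subseteq\mathcal D\times\mathbb R^n$, the following are equivalent.

(a) $B$ is removable.

(b) $B$ is removed by a single regular function.

(c) There are countably many DR hypersurfaces such that, for every $(x,q)\in B$, the vector $q$ crosses one of them at $x$.

*Proof.* Lemma 1 shows that (a) implies (b). By (4), the functions (3) show that (c) implies (a).

Suppose that $U$ removes $B$. Apply Proposition 1 for every choice of a nonempty set of coordinates as $z$. Collect the countably many DR hypersurfaces defined by the individual equations in (5).

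Let $(x,q)\in B$, and let $k=\dim N_U(x)$, so that $k\ge1$. Choose $k$ coordinates for which $\pi:N_U(x)\to\mathbb R^k$ is bijective. Then $x$ lies in one of the corresponding sets $E$. Since $N_U(x)\cap\ker\pi=\{0\}$, formula (6) forces every $\partial\phi_i(y)$ to be a singleton. The functions $\phi_0-\phi_i$ are therefore differentiable at $y$, and (6) says that the normals of the $k$ hypersurfaces (5) span $N_U(x)$. As $q\not\perp N_U(x)$, the vector $q$ crosses one of them. ∎

The reductions themselves can also be listed.

**Definition 3.** In some orthonormal coordinates $[y;z]\in\mathbb R^{n-1}\times\mathbb R$, let $E\subset\mathcal D$ be a compact subset of the hypersurface $z=\phi_0(y)-\phi_1(y)$, where $\phi_0,\phi_1$ are Lipschitz and regular. The associated *elementary field* equals
$$\operatorname{span}\{[p_1-p_0;1]\mid p_0\in\partial\phi_0(y),\ p_1\in\partial\phi_1(y)\}$$
at $[y;z]\in E$, and equals $\{0\}$ outside $E$. △

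**Theorem 2.**

(a) A field of subspaces on $\mathcal D$ equals $N_{\mathcal U}$ for some countable collection of regular functions if and only if it is a countable sum of elementary fields.

(b) Let $1\le k\le n$. A set $\Sigma\subseteq\mathcal D$ equals $\{x\mid\dim\partial U(x)\ge k\}$ for some regular $U$ if and only if it is a countable union of compact subsets of DR surfaces of codimension $k$.

In particular, the nondifferentiability sets of regular functions are exactly the $F_\sigma$ sets covered by countably many DR hypersurfaces.

*Proof.* For necessity in (a), Lemma 1 allows $\mathcal U=\{U\}$. Every point with $N_U(x)\ne\{0\}$ lies in a set $E$ of Proposition 1 for some choice of coordinates. By (6), the field equal to $N_U$ on $E$ and to $\{0\}$ elsewhere is a sum of $k$ elementary fields. Summing over all $E$ gives $N_U$.

For sufficiency, consider an elementary field. On its set $E$, the function (3) has Clarke gradient
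$$\operatorname{co}\big((\partial\phi_0(y)\times\{0\})\cup(\partial\phi_1(y)\times\{1\})\big),$$
whose differences span the given field. Lemma 3 with $C=E$ produces a regular function with exactly that field. Lemma 1 handles countable sums.

In (b), the set $\{\dim\partial U\ge k\}$ is the union of the sets $S$ over all choices of $k$ coordinates, so necessity follows from (5). Conversely, a compact subset of a DR surface of codimension $k$ carries one elementary field for each component of the defining map. Their sum has dimension at least $k$ on that subset and vanishes elsewhere. Part (a) and Lemma 1 complete the proof. ∎

## 5. Differences of regular functions of one variable

A Lipschitz function of one variable is a difference of convex functions exactly when its derivative has locally bounded variation. The following theorem is the counterpart for regular functions.

Say that a bounded measurable function $d$ has *one-sided mean values* $d_\pm(y)$ at $y$ if
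$$\lim_{h\downarrow0}\frac1h\int_0^h|d(y\pm s)-d_\pm(y)|\,\mathrm ds=0 .$$

**Theorem 3.** A Lipschitz function $g:\mathbb R\to\mathbb R$ is DR if and only if both of the following hold.

(i) The derivative $g'$ has one-sided mean values $m_\pm(y)$ at every $y$.

(ii) There is a bounded function $\rho\ge0$, vanishing outside a countable set, such that for every $y$ and both signs,
$$\limsup_{y'\to y}\big(|m_\pm(y')-m_\pm(y)|+\rho(y')\big)\le\rho(y).\tag{10}$$

*Proof of necessity.* Both conditions pass to differences, by adding the functions $\rho$. It therefore suffices to consider a regular $g$. Its one-sided derivatives are $m_+=\max\partial g$, which is upper semicontinuous, and $m_-=\min\partial g$, which is lower semicontinuous.

Near $y$, $g'\le m_+(y)+o(1)$, while the averages of $g'$ over $[y,y+h]$ tend to $m_+(y)$. This gives the right mean value, and the left one is obtained symmetrically.

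Let $\rho=m_+-m_-$. It vanishes outside a countable set by Theorem 2 with $n=1$. As $y'\to y$, semicontinuity gives
$$|m_+(y')-m_+(y)|+\rho(y')\le m_+(y)-m_-(y')+o(1)\le\rho(y)+o(1).$$
The other sign is symmetric.

*Proof of sufficiency.* After scaling, assume $\rho<1$. Write $m=m_+$, which equals $g'$ almost everywhere. By (10), $\rho$ is upper semicontinuous. The sets $Z_k=\{\rho\ge2^{-k}\}$ are thus closed and countable, and $Z_0=\emptyset$.

*Step 1: splitting the derivative by size.* By (10), each point outside $Z_k$ has a neighborhood on which $m$ oscillates by at most $2^{1-k}$. Take a partition of unity on $\mathbb R\setminus Z_k$ with compact supports in such neighborhoods, and use it to patch sufficiently fine mollifications of $m$. This gives a continuous function $m_k$ on $\mathbb R\setminus Z_k$ with
$$|m_k-m|\le2^{1-k},\qquad\int_{\mathbb R\setminus Z_k}\frac{|m_k-m|}{\operatorname{dist}(\cdot,Z_k)}<\infty,$$
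the second condition being void if $Z_k$ is empty. That condition implies that $m_k$ has one-sided mean values $m_\pm(y)$ at each $y\in Z_k$.

Let $d_k=m_k-m_{k-1}$. Then $g'=m_0+\sum_{k\ge1}d_k$ almost everywhere.

Fix $k\ge1$, and write $d=d_k$ and $\epsilon=2^{-k}$. Outside $Z_k$, the function $d$ is continuous and $|d|\le6\epsilon$. Its one-sided mean values are $d_\pm=0$ on $Z_{k-1}$ and $d_\pm=m_\pm-m_{k-1}$ on $Z_k\setminus Z_{k-1}$. Define
$$r=\rho+12\epsilon\ \text{ on }Z_k\setminus Z_{k-1},\qquad r=20\epsilon\ \text{ on }Z_{k-1}.$$
For every $y\in Z_k$,
$$|d(y')-d_\pm(y)|\le r(y)\qquad\forall y'\notin Z_k,\tag{11}$$
$$\limsup_{Z_k\ni y'\to y}\big(|d_\pm(y')-d_\pm(y)|+r(y')\big)\le r(y).\tag{12}$$
Inequality (11) holds because $r\ge12\epsilon$. If $y\notin Z_{k-1}$, then (12) follows from (10), since $Z_{k-1}$ is closed and $m_{k-1}$ is continuous near $y$. If $y\in Z_{k-1}$, the expression in (12) equals $20\epsilon$ for $y'\in Z_{k-1}$ and is at most $6\epsilon+14\epsilon$ otherwise.

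*Step 2: a function $a$ such that $a+d$ and $a-d$ have regular primitives.* Enumerate $Z_k=\{y_1,y_2,\dots\}$. Choose a nondegenerate closed interval $I_j$ centered at $y_j$, of length at most
$$2^{-j}\min\{1,\operatorname{dist}(I_j,\{y_1,\dots,y_{j-1}\})\}.$$
Choose a continuous $\chi_j:\mathbb R\to[0,1]$ that is supported in $I_j$ and equals $1$ near $y_j$. For $y'\notin Z_k$, set
$$b_j(y')=\begin{cases}r(y_j)-|d(y')-d_+(y_j)|,&y'>y_j,\\ -r(y_j)+|d(y')-d_-(y_j)|,&y'<y_j.\end{cases}$$
By (11), $b_j\ge0$ to the right of $y_j$ and $b_j\le0$ to the left.

Define $a^0=0$ and $a^j=(1-\chi_j)a^{j-1}+\chi_jb_j$. The intervals $I_j$ are locally finite outside the closed set $Z_k$. Hence $a^j$ converges there to a continuous function $a$ with $|a|\le20\epsilon$.

Fix $y=y_i$ and let $y'\to y$ outside $Z_k$. Since $\chi_i=1$ near $y$, the value $a(y')$ is a convex combination of values $b_j(y')$ with $j\ge i$ and $y'\in I_j$. The indices $j>i$ that occur tend to infinity, so the corresponding points $y_j$ tend to $y$.

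If $y'>y_j$, the triangle inequality and (12) give
$$b_j(y')+|d(y')-d_+(y)|\le r(y_j)+|d_+(y_j)-d_+(y)|\le r(y)+o(1).$$
If $y'<y_j$, the left side is at most $r(y)$, by (11) and $b_j(y')\le0$. Taking convex combinations, and arguing symmetrically for $d_-$, yields
$$a+|d-d_+(y)|\le r(y)+o(1),\qquad -a+|d-d_-(y)|\le r(y)+o(1).\tag{13}$$

An interval $I_j$ with $j>i$ that meets $[y-h,y+h]$ has length at most $2^{-j}h$, and the least such $j$ tends to infinity as $h\downarrow0$. Thus $\bigcup_{j>i}I_j$ has density zero at $y$. Outside this union, $a=b_i$ near $y$. It follows that $a$ has one-sided mean values $\pm r(y)$.

Let $\sigma\in\{1,-1\}$. By (13), the upper limit of $a+\sigma d$ at $y$ is at most its right mean value $r(y)+\sigma d_+(y)$. Its lower limit is at least its left mean value $-r(y)+\sigma d_-(y)$. A primitive of $a+\sigma d$ is therefore regular at $y$. Outside $Z_k$ it is continuously differentiable.

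*Step 3: summation.* Write $a_k$ for the function obtained at level $k$. Then
$$g(y)=\Big(g(0)+\int_0^ym_0+\frac12\sum_k\int_0^y(a_k+d_k)\Big)-\frac12\sum_k\int_0^y(a_k-d_k).$$
The function $m_0$ is bounded and continuous, and $|a_k\pm d_k|\le26\cdot2^{-k}$. By Lemma 1, both terms of the difference are Lipschitz and regular. ∎

**Remark 1.** The function $\rho$ need not be guessed. Start from $\rho=0$, repeatedly replace $\rho$ by the maximum of itself and the two left sides of (10), and take suprema at limit ordinals. By monotonicity, the iteration stabilizes at the least $[0,\infty]$-valued solution of (10). This is a version of the transfinite oscillation of [10], [11]. Condition (ii) says that it is bounded and vanishes outside a countable set.

**Remark 2.** If the derivative of a Lipschitz function $g$ has ordinary one-sided limits everywhere, then $g$ is DR. In that case $\rho=|m_+-m_-|$ satisfies (ii).

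The following example shows that DR curves go beyond smooth and convex ones, and that both conditions of Theorem 3 can obstruct a differentiable curve.

**Example 1.** Let $\kappa:\mathbb R\to[0,1]$ be continuous, supported in $[-1,1]$, and equal to $1$ near $0$. Fix disjoint closed intervals in $(0,1)$ that decrease to $0$ and whose union has density zero at $0$. Set $\theta_0=0$. Let $\theta_{k+1}$ vanish outside these intervals and be, on each of them, an affinely reparametrized copy of $\kappa(1-\theta_k)$ on $[-1,1]$.

Each $\theta_k$ takes values in $[0,1]$ and equals both of its one-sided mean values everywhere. It is continuous outside the countable set $P_k$ that consists of $0$ and the centers of all copies at all levels. Choose a dense sequence $y_j$ for which the sets $y_j+P_{4^j}$ are disjoint.

Each formula below defines an everywhere differentiable Lipschitz function whose derivative is continuous outside a countable set.

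(a) Let $g'=\sum_j2^{-j}\theta_1(\cdot-y_j)$. A primitive of $\theta_1$ satisfies Theorem 3 with $\rho$ the indicator of $\{0\}$, so $g$ is DR by Lemma 1. However, $g'$ has no right limit at any $y_j$. On no interval is $g$ continuously differentiable or a difference of convex functions.

(b) Let $g'=\sum_j2^{-j}\zeta'(\cdot-y_j)$, where $\zeta(y)=y^2\sin(1/y)$ and $\zeta(0)=0$. Condition (i) fails at every $y_j$. On no interval does $g$ agree with a DR function.

(c) Let $g'=\sum_j2^{-j}\theta_{4^j}(\cdot-y_j)$, which satisfies (i). The function $\theta_{k+1}$ is $0$ at the origin and $1$ at the centers of the fixed intervals. By induction, (10) for $\theta_k$ forces $\rho(0)\ge k$, and adding a function continuous at the points of $P_k$ does not affect this. For $g'$, it follows that $\rho(y_j)\ge2^j$. Again, $g$ agrees with a DR function on no interval. △

## 6. Applications

Both applications use the following special case of the results of Section 4.

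**Corollary 1.** Let $\mathcal D=\mathbb R^n$, and let $\Gamma$ be the graph of a continuous function $g:\mathbb R^{n-1}\to\mathbb R$. Then $\Gamma\times\{[0;1]\}$ is removable if and only if $\mathbb R^{n-1}$ is a countable union of closed sets on each of which $g$ agrees with a DR function. In that case, $g$ agrees with a DR function on some ball.

*Proof.* Necessity follows from Lemma 1 and Proposition 1 with $k=1$. Sufficiency follows from (4). The last assertion is Baire's theorem. ∎

### 6.1 Lyapunov tests

Let $F$ have compact values, and let $V$ be locally Lipschitz. For regular $V$, the generalized derivative of [1] is
$$\dot{\overline V}_{\mathcal U}(x)=\min_{p\in\partial V(x)}\ \max_{q\in\tilde F_{\mathcal U}(x)}p^{\mathrm T}q .$$
For nonregular $V$, the minimum is replaced by a maximum. The value is $-\infty$ if $\tilde F_{\mathcal U}(x)$ is empty.

**Corollary 2.** Let $W:\mathcal D\to\mathbb R$. Some countable collection $\mathcal U$ of regular functions satisfies $\dot{\overline V}_{\mathcal U}\le-W$ on $\mathcal D$ if and only if
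$$B=\{(x,q)\mid q\in F(x),\ V^o(x;q)>-W(x)\}$$
satisfies condition (c) of Theorem 1.

Moreover, there is one regular function, depending only on $F$, that verifies this inequality for every pair of a continuously differentiable $V$ and a continuous $W$ for which some collection does.

*Proof.* A collection that removes $B$ gives the inequality. Conversely, suppose that the inequality holds. If $V$ is not regular, then $\mathcal U$ removes $B$. If $V$ is regular, then $\mathcal U\cup\{V\}$ removes $B$, because $q\perp N_V(x)$ implies $V^o(x;q)=p^{\mathrm T}q$ for all $p\in\partial V(x)$. Theorem 1 now gives the first assertion.

For the second, fix a countable base for the relative topology of the graph of $F$. The union of its removable members is removed by one regular function. For the pairs in question, $B$ is relatively open, so it lies in this union whenever it is removable. ∎

**Example 2.** Let $g:\mathbb R\to\mathbb R$ be continuous, and for $x=[y;z]$ let
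$$F(x)=\begin{cases}\{[0;-z]\},&z\ne g(y),\\ \{0\}\times[-|z|,|z|],&z=g(y).\end{cases}$$
This map is upper semicontinuous with compact convex values. Along a solution, $y$ is constant, and $\dot z=0$ at almost every time at which $z=g(y)$. Hence $V(x)=\|x\|^2$ never increases.

The directions that increase $V$ are vertical and are based at the points of the graph of $g$ with $z\neq0$. Since $|z|$ removes vertical directions on the line $z=0$, the test $\dot{\overline V}_{\mathcal U}\le0$ can be passed exactly when $g$ satisfies the condition of Corollary 1.

For the curves of Example 1(b) and 1(c), no collection passes the test. For the curve of Example 1(a), one regular function does, but no collection of convex functions does. Indeed, the minimal values (8) are convex when $U$ is convex, so Baire's theorem would make $g$ a difference of convex functions on an interval. △

### 6.2 Dissipative planar inclusions

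Let $\nu$ be a norm on $\mathbb R^2$. A map $F$ is *$\nu$-dissipative* if
$$\nu\big(x-x'-\lambda(q-q')\big)\ge\nu(x-x')\qquad\forall\lambda\ge0,\ q\in F(x),\ q'\in F(x').$$
The $\nu$-distance between two solutions of $\dot x\in F(x)+u(t)$ is then nonincreasing. For the Euclidean norm, $-F$ is monotone. In the maximal monotone case, solutions follow the velocity of least norm [16], and the points where monotone maps are multivalued are studied in [17]. The next theorem determines the norms for which regular functions single out the velocity.

**Theorem 4.** For a norm $\nu$ on $\mathbb R^2$, the following are equivalent.

(a) The norm $\nu$ is strictly convex.

(b) For every upper semicontinuous, $\nu$-dissipative $F:\mathbb R^2\rightrightarrows\mathbb R^2$ with nonempty compact convex values, there is a regular $U$ such that $(F(x)+u)\cap N_U(x)^\perp$ has at most one element for all $x,u\in\mathbb R^2$.

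*Proof.* Let $A=-F$. The property of $U$ in (b) holds exactly when $U$ removes
$$B=\{(x,b-a)\mid a,b\in A(x),\ a\ne b\}.$$
Indeed, two surviving velocities have a difference orthogonal to $N_U(x)$. Conversely, if $b-a\perp N_U(x)$, then two velocities survive for $u=a$.

Assume (a), and fix distinct vectors $\bar a,\bar b$. It suffices to remove the part of $B$ with $x$ in a compact set $K$ and with $a,b$ in suitable neighborhoods of $\bar a,\bar b$, since countably many such parts cover $B$.

Change coordinates linearly and subtract a constant from $A$ so that $\bar a=[0;-1]$, $\bar b=[0;2]$, and the unit ball of $\nu$ has a vertical supporting line at $[1;0]$. By strict convexity, the functional $[1;-s]^{\mathrm T}$ has a unique maximizer on the unit ball, and this maximizer depends continuously on $s$. Hence there is $\eta\in(0,1/2)$ such that, for $|s|\le2\eta$, the maximizer is a positive multiple of $[1;\psi(s)]$, where $\psi$ is continuous and $|\psi|\le1$.

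Let $E$ be the compact set of $x\in K$ for which $A(x)$ meets both $\overline{\mathrm B}(\bar a,\eta)$ and $\overline{\mathrm B}(\bar b,\eta)$. Assume it is nonempty. By convexity, for each $x\in E$ one can choose points $[\alpha;0]$ and $[\beta;1]$ of $A(x)$ with $|\alpha|,|\beta|\le\eta$.

Let $x\ne x'$ be points of $E$, with chosen values $\alpha,\beta$ and $\alpha',\beta'$. The convex set
$$\{x-x'+\lambda(a-a')\mid\lambda\ge0,\ a\in A(x),\ a'\in A(x')\}$$
misses the open $\nu$-ball of radius $\nu(x-x')$ about the origin. Separation gives $\ell\ne0$ that is maximized over the closed ball at $x-x'$ and satisfies $\ell^{\mathrm T}(a-a')\ge0$ for all such $a,a'$.

Applied to the four chosen points, this inequality shows that the first component of $\ell$ is nonzero. After interchanging $x$ and $x'$ if necessary, and scaling, $\ell=[1;-s]$. The four inequalities become
$$\alpha'\le\alpha,\qquad\beta'\le\beta,\qquad\beta'-\alpha\le s\le\beta-\alpha'.\tag{14}$$
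In particular, $|s|\le2\eta$, so $x-x'$ is a positive multiple of $[1;\psi(s)]$.

Thus $E$ is the graph of a $1$-Lipschitz function $g$ on a compact set $C\subset\mathbb R$, and $\alpha,\beta$ are nondecreasing on $C$. Suppose that two points of $C$ approach a point strictly from the same side. Then $\alpha$ and $\beta$ converge by monotonicity, so $s$ converges by (14). The chord slope $\psi(s)$ therefore converges as well.

Extend $g$ affinely across the bounded gaps of $C$ and by constants on the two unbounded ones. The derivative of the extension has one-sided limits everywhere, so $g$ is DR by Remark 2. By (4), the function (3) removes along $E$ every vector $[v;w]$ with $w>|v|$. This includes all the differences $b-a$ under consideration. Lemma 1 now gives (b).

If (a) fails, choose linear coordinates in which the unit sphere contains $\{1\}\times[-1,1]$. Let $g$ be a nonzero $1$-Lipschitz multiple of the function in Example 1(b), and let
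$$A(y,z)=\{0\}\times\operatorname{Sgn}(z-g(y)),\qquad\operatorname{Sgn}(0)=[-1,1].$$
Suppose that $[0;\sigma]\in A(y,z)$ and $[0;\sigma']\in A(y',z')$ with $\sigma>\sigma'$. Then $z\ge g(y)$ and $z'\le g(y')$, so $z-z'\ge-|y-y'|$. The convex function $w\mapsto\nu([y-y';w])$ is nondecreasing on $[-|y-y'|,\infty)$. Hence $F=-A$ is $\nu$-dissipative. By Corollary 1, its set $B$ is not removable. ∎

## 7. Conclusion

Regular functions remove exactly those sets of directions that cross a countable family of DR hypersurfaces, and one function does the work of any countable collection. The same hypersurfaces describe the nondifferentiability sets of regular functions and decide when a Lyapunov candidate can pass the reduced test. Regular functions reach further than convex ones, but they can fail on an everywhere differentiable switching curve.

Theorems 1 and 2 hold in every finite dimension. Theorem 3 is proved only in one variable, and Theorem 4 only in the plane. Taking directional derivatives at the origin shows that a positively homogeneous function is DR exactly when it is a difference of sublinear functions. An intrinsic criterion in several variables would therefore have to recognize such differences. The norms on $\mathbb R^n$, $n\ge3$, for which the conclusion of Theorem 4 holds are not determined here.
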